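\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}[1]{\lfloor#1\rceil}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Predefined-time differentiation by output injection: order-optimal noise gains need time variation, and bounded periodic gains attain them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact differentiators with a predefined bound $T_c$ on their settling time can be built with or without time-varying gains. We show that measurement noise separates the two approaches. We consider the standard structure, a chain of $n$ integrators with memoryless output injection, and signals with a known bound on their $n$-th derivative. For every $n\geq2$, we construct an injection with bounded periodic gains that is exact after time $T_c$, from every initial state and initial time. From then on, its error under noise of any amplitude $N$ is optimal for that deadline, up to a factor depending only on $n$. In particular, the error is linear in $N$ for large $N$. No autonomous injection has these properties: if it is fixed-time stable, then for some $k\geq1$ its worst-case error in the $k$-th derivative is at least of order $N(\log\log N/T_c)^k$ along a sequence $N\to\infty$. For the first-order differentiator, we show that this iterated logarithm is attained.
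\end{abstract}

\begin{IEEEkeywords}
Fixed-time stability, time-varying gains, online differentiators, measurement noise, fundamental limitations
\end{IEEEkeywords}

\section{Introduction}

A fixed-time differentiator recovers the derivatives of a signal before a deadline that does not depend on the initial error. When the user can assign this Upper Bound on the Settling Time (\textit{UBST}), a controller can be switched on at a known instant. Most designs are chains of integrators corrected by a function of the output error. They belong to three families, and each family pays for the deadline with sensitivity to noise.

First, autonomous designs add superlinear terms to the correction \cite{Andrieu,CruzZavala,Seeber21,Moreno}. They can retain the accuracy of Levant's differentiator \cite{Levant98,Levant03} for small noise, but power-law terms amplify large noise superlinearly (Example~\ref{ex:power}). The behavior under large noise is listed as future work in \cite{Seeber21}. Second, prescribed-time observers use gains that diverge at the deadline \cite{Holloway}, and arbitrarily small noise can then cause arbitrarily large errors \cite{Limitations}. Third, Aldana-L\'opez, G\'omez-Guti\'errez, Angulo and Defoort \cite{Source} introduced a redesign whose time-varying gains can remain bounded, developed further in \cite{Redesign}. Their condition for bounded gains asks for a base system that is already fixed-time stable with a known \textit{UBST}. It is therefore natural to ask whether bounded time-varying gains achieve anything that no autonomous correction can.

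The known fundamental limits do not answer this question. Seeber and Haimovich \cite{SH23,SH26} determine the best accuracy of causal exact differentiators and attain it with sharp constants, but their differentiators are operators on the measured signal and are not integrator chains with output injection. The bounds in \cite{AbdelAal} relate convergence time to gain size, and leave measurement noise as an open question.

In this Note, we answer the question within the class of systems of \cite{Source}. Theorem~\ref{th:periodic} gives, at every order, a bounded periodic redesign of Levant's differentiator that has a predefined \textit{UBST} and is optimal up to a constant at all noise levels simultaneously. It needs no fixed-time base system. Theorem~\ref{th:lower} shows that every autonomous fixed-time injection loses at least an iterated logarithm of the noise amplitude, along a sequence of amplitudes. No homogeneity, monotonicity or symmetry is assumed. Theorem~\ref{th:upper} shows that this loss is the exact order for the first-order differentiator.

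Our redesign imitates a discrete-time deadbeat observer, which removes one interpolation coefficient per sample. Related ways of eliminating the initial error use delays and additional states \cite{Engel}, or an initialization from stored samples \cite{Levant13}. The difficulty here is to do so without samples, jumps, additional states or singular gains. Our lower bound starts from Levant's observation \cite{Levant98} that a differentiator cannot tell smooth noise from a signal.

Section~\ref{sec:main} states the problem and the main results. Section~\ref{sec:app} applies the redesign to obtain a differentiator that is, at every instant after the deadline, within a constant factor of the best causal estimator. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendix.

\vspace{0.3cm}
\noindent\textbf{Notation:}
$|x|$ is the maximum norm, $\sgn{e}^\alpha=|e|^\alpha\sign(e)$, and $a_+=\max\{a,0\}$. Logarithms are natural. The letter $e$ always denotes an output error. $A_0\in\R^{n\times n}$ has ones on the superdiagonal and zeros elsewhere, and $D=[0,\ldots,0,1]^T$. For a polynomial $q$, we write $Jq(t)=[q(t),q'(t),\ldots,q^{(n-1)}(t)]^T$. The constant $C$ may change from line to line.

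\section{Problem statement and main results}\label{sec:main}

We first define the class of differentiators and their noise gains. We then identify the accuracy that a deadline permits, and determine which differentiators reach it.

\subsection{Fixed-time stability and noise gains}

Let $n\geq2$ and $L>0$. A signal $f$, with $f^{(n-1)}$ absolutely continuous and $|f^{(n)}|\leq L$, is measured as $y=f+\nu$. The noise $\nu$ is measurable and satisfies $|\nu|\leq N$. The designer knows $L$ but not $N$. Consider the differentiator
\begin{equation}\label{eq:diff}
\dot z=A_0z+H(z_1-y,t),\qquad z\in\R^n.
\end{equation}
With $\delta=-f^{(n)}$, the errors $x_i=z_i-f^{(i-1)}$ satisfy
\begin{equation}\label{eq:error}
\dot x=A_0x+H(x_1-\nu,t)+D\delta,\qquad|\delta|\leq L.
\end{equation}
The \emph{injection} $H(e,t)$ is piecewise continuous in $t$, and continuous in $e$ except possibly at $e=0$. All injections in this Note have \emph{bounded gains}, meaning that
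\[
\sup\{|H(e,t)|:|e|\leq r,\ t\in\R\}<\infty\quad\text{for every }r>0.
\]
As in \cite{Source}, this excludes singularities in time but permits superlinear growth in $e$. An injection is \emph{autonomous} if it does not depend on $t$. Solutions are those of Filippov \cite{Filippov}, so $H(0,t)$ stands for the convex hull of the limit values at $e=0$. Uniqueness is not assumed, and all statements concern all solutions.

\begin{definition}[cf.\ \cite{Polyakov,Source}]\label{def:fixed}
System \eqref{eq:error} is \emph{fixed-time stable with UBST $T_c$} if, for $\nu=0$, the origin is uniformly Lyapunov stable and $x(t)=0$ for $t\geq t_0+T_c$, for every $t_0$, $x(t_0)$ and $\delta$.
\end{definition}

\begin{definition}
The \emph{noise gain} $\gamma_i(N)\in[0,\infty]$ is the supremum of $|x_i(t)|$ over all $t\geq t_0$ and all solutions of \eqref{eq:error} with $x(t_0)=0$, $|\nu|\leq N$ and $|\delta|\leq L$.
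\end{definition}

\subsection{Problem statement}

For $1\leq i\leq n$ and $T>0$, let
\[
\beta_i(N,T)=L^{\frac{i-1}{n}}N^{1-\frac{i-1}{n}}+\frac{N}{T^{i-1}}.
\]
The first term is the accuracy of Levant's differentiator. The second is the cost of using only $T$ units of data, and it dominates when $N>LT^n$. Thus large noise and short deadlines are the same regime. The following bounds are standard, and sharp versions of the first are in \cite{SH26}.

\begin{proposition}\label{prop:benchmark}
Let $1\leq i\leq n$.
\begin{enumerate}
\item Every estimate of $f^{(i-1)}(T)$ from $y|_{[0,T]}$ has worst-case error at least $\beta_i(N,T)/2$.
\item If \eqref{eq:error} is fixed-time stable with \textit{UBST} $T_c$, then $\gamma_i(N)\geq\beta_i(N,T_c)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Accordingly, we call an injection \emph{order-optimal} if \eqref{eq:error} is fixed-time stable with \textit{UBST} $T_c$ and, for some constant $C$,
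\begin{equation}\label{eq:optimal}
\gamma_i(N)\leq C\beta_i(N,T_c),\qquad N\geq0,\ 1\leq i\leq n.
\end{equation}
The problem is to decide whether order-optimal injections exist, and whether they can be autonomous.

\subsection{Main results}

We redesign Levant's injection for $L=1$,
\[
G(e)=-\big[l_1\sgn{e}^{\frac{n-1}{n}},\ldots,l_{n-1}\sgn{e}^{\frac1n},\,l_n\sign(e)\big]^T.
\]

\begin{assumption}\label{as:levant}
The gains $l_i$ make \eqref{eq:error}, with $H=G$, $L=1$ and $\nu=0$, globally asymptotically stable.
\end{assumption}

Such gains exist for every $n$ \cite{Levant03}. Define $r_j=1+j/n$, $t_j=2j+1$, and the polynomials
\[
v(t)=\prod_{j=1}^{n-1}(t-r_j),\qquad q_j(t)=\prod_{i=1}^{j-1}(t-t_i),\quad1\leq j\leq n,
\]
so that $q_1=1$. On an interval where a polynomial $q$ has no zero, the \emph{sweep along $q$} is the injection
\[
S_q(e,t)=-\frac{Jq(t)}{q(t)}\,\sinh e.
\]
Let $\ell=2n+2$. For a parameter $M>0$, and with $j$ ranging over $1,\ldots,n-1$, set
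\begin{equation}\label{eq:F}
F(e,t)=\begin{cases}
S_v(e,t),&t\in[0,1),\\
M\,Jv(t)\,|e|,&t\in[1,2),\\
S_{q_j}(e,t),&t\in[2j,2j+1),\\
0,&t\in[2j+1,2j+2),\\
-Jq_1(t)\log(1+|e|),&t\in[2n,2n+1),\\
S_{q_n}(e,t),&t\in[2n+1,\ell).
\end{cases}
\end{equation}
With $\chi(e)=\min\{1,(2-|e|)_+\}$ and a parameter $P>\ell$, let
\[
\bar H(e,t)=\begin{cases}
\chi(e)G(e)+(1-\chi(e))F(e,t),&t\in[0,\ell),\\
G(e),&t\in[\ell,P).
\end{cases}
\]
A \emph{cycle of scale $h>0$} is the injection with components
\begin{equation}\label{eq:scale}
H_i(e,t)=Lh^{n-i}\,\bar H_i\Big(\frac{e}{Lh^n},\frac th\Big),\qquad0\leq t<Ph.
\end{equation}
It has bounded gains. For $|e|\leq Lh^n$, it coincides with Levant's injection $-l_iL^{i/n}\sgn{e}^{(n-i)/n}$.

\begin{theorem}\label{th:periodic}
Under Assumption~\ref{as:levant}, there are $M$, $P$ and $C$, depending only on $n$ and the $l_i$, with the following property. Given $L,T_c>0$, let $H$ be the periodic repetition of the cycle of scale $h=T_c/(2P)$. Then, for every $t_0$, $x(t_0)$, $N\geq0$ and $1\leq i\leq n$,
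\begin{equation}\label{eq:after}
|x_i(t)|\leq C\beta_i(N,T_c)\qquad\text{for }t\geq t_0+T_c,
\end{equation}
and, for all $t\geq t_0$,
\begin{equation}\label{eq:transient}
T_c^{i-1}|x_i(t)|\leq C\Big(\max_jT_c^{j-1}|x_j(t_0)|+LT_c^n+N\Big).
\end{equation}
Moreover, \eqref{eq:error} is fixed-time stable with \textit{UBST} $T_c$, and $H$ is order-optimal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since $t_0$ and $x(t_0)$ are arbitrary, $N$ in \eqref{eq:after} only needs to bound the noise on $[t-T_c,t]$. The differentiator thus recovers from any outlier or jump within $T_c$, without being restarted.

To explain \eqref{eq:F}, regard the error as the jet of a polynomial. A sweep changes this polynomial in a single direction, until its present value is small. Noise only shifts the value at which the sweep stops, which is why its effect is linear. If sweeps were exact, those along $q_1,\ldots,q_n$ would annihilate the polynomial. With bounded gains, however, each leaves a residual that is logarithmic in the state, and hence unbounded. The first two intervals move every large error into a fixed cone. In that cone, the residuals all equal the logarithm of the leading coefficient, up to $O(1+N)$. The logarithmic injection then subtracts them.

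The next result shows that the dependence on time cannot be removed.

\begin{theorem}\label{th:lower}
Let $n\geq2$, and let $H$ be any autonomous injection for which \eqref{eq:error} is fixed-time stable with \textit{UBST} $T_c$. Then, for some $i\in\{2,\ldots,n\}$,
\[
\limsup_{N\to\infty}\frac{\gamma_i(N)}{N(\log\log N)^{i-1}}\geq\frac1{(200\,T_c)^{i-1}}.
\]
In particular, no autonomous injection is order-optimal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The theorem follows from a bound over a finite range of amplitudes, in which disturbances play no role.

\begin{proposition}\label{prop:finite}
Let $H$ be autonomous, $0<a<b$, and $w,T>0$ with $wT\geq1$. Suppose that:
\begin{itemize}
\item[(i)] $\gamma_i(N)\leq w^{i-1}N$ for $2\leq i\leq n$ and $a\leq N\leq b$;
\item[(ii)] every solution with $\nu=\delta=0$ and $|x_i(0)|\leq w^{i-1}b$ for all $i$ reaches the origin by time $T$.
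\end{itemize}
Then $\log(b/a)\leq\exp(200\,wT)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

A linear observer needs a time of order $\log(b/a)$ to reduce an error from $b$ to $a$, so one might expect Theorem~\ref{th:lower} to hold with a single logarithm. It does not.

\begin{theorem}\label{th:upper}
Let $n=2$. There is an absolute constant $C$ such that, for all $L,T_c>0$, some odd autonomous injection makes \eqref{eq:error} fixed-time stable with \textit{UBST} $T_c$ and satisfies, for all $N\geq0$, $\gamma_1(N)\leq CN$ and
\[
\gamma_2(N)\leq C\sqrt{LN}+C\frac N{T_c}\log\log\Big(16+\frac N{LT_c^2}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Examples: three growth rates of the noise gain}

\begin{example}[Power laws]\label{ex:power}
Suppose that $H_i(e)\sim-k_ie^{1+id}$ as $e\to+\infty$, with $k_i,d>0$, as in \cite{CruzZavala,Moreno}. Start at $x=0$ with $\delta=0$, and apply the noise $\nu=x_1-N/2$, which holds $e=N/2$. This noise is admissible while $|x_1|\leq N/2$, that is, for a time of order $N^{-d}$ when $N$ is large. All components of $H(N/2)$ have the same sign, so $\gamma_i(N)\geq cN^{1+(i-1)d}$ for some $c>0$. For the differentiator of \cite{CruzZavala}, this gives $\gamma_2(N)\geq cN^{3/2}$.
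\end{example}

\begin{example}[The iterated logarithm]\label{ex:notch}
Theorem~\ref{th:upper} uses a rescaling of the following injection. Let $s_j=2^j$ for $j\geq5$. For $e>0$, put
\begin{align*}
\omega(e)&=\log\log\max\{e,16\},\qquad\Gamma(e)=\textstyle\int_0^e\omega(s)\,ds,\\
\Phi(e)&=8\sqrt e+(e-16)_+\,\omega(e)^2\log e,\\
\theta(e)&=\min\{1,\ \textstyle\min_js_j^2|e-s_j|\},\qquad\phi=\theta\Phi,\\
u(e)&=e\min\{1,\ (\phi(e)-1)_+,\ 2(1-\theta(e))\}.
\end{align*}
Extend $\omega$ evenly and $\Gamma,\phi,u$ oddly to continuous functions on $\R$, and set
\begin{equation}\label{eq:notch}
H(e)=-\begin{bmatrix}\Gamma(e)+\phi(e)\\ \omega(e)\phi(e)+2\sign(e)+u(e)\end{bmatrix}.
\end{equation}
The function $\phi$ has a narrow notch at each $s_j$. A notch holds $x_1$ in place until the state is close to the curve $x_2=\Gamma(x_1)$. The state then follows this curve through all lower scales in bounded time. The noise gain is $O(N\log\log N)$ for large $N$.
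\end{example}

\begin{example}[Linear growth]
For $n=2$, we have $v=t-3/2$ and $q_2=t-3$. On six consecutive unit intervals, \eqref{eq:F} equals
\begin{gather*}
-\begin{bmatrix}1\\ \frac1{t-3/2}\end{bmatrix}\sinh e,\quad
M\begin{bmatrix}t-\frac32\\1\end{bmatrix}|e|,\quad
-\begin{bmatrix}1\\0\end{bmatrix}\sinh e,\\
0,\quad-\begin{bmatrix}1\\0\end{bmatrix}\log(1+|e|),\quad
-\begin{bmatrix}1\\ \frac1{t-3}\end{bmatrix}\sinh e.
\end{gather*}
Theorem~\ref{th:periodic} gives $\gamma_2(N)\leq C(\sqrt{LN}+N/T_c)$.
\end{example}

\section{Application to differentiation from a known initial time}\label{sec:app}

The term $N/T_c^{i-1}$ persists because Definition~\ref{def:fixed} imposes the deadline from every initial time. If the deadline is counted only from a known starting instant, as in the designs of \cite{Source,Redesign}, this term can be made to fade at the best possible rate.

\begin{corollary}\label{cor:doubling}
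Under Assumption~\ref{as:levant}, take $M$ and $P$ from Theorem~\ref{th:periodic}. Starting at $t=0$, let $H$ consist of consecutive cycles of scales $h_k=2^kT_c/P$, $k=0,1,\ldots$ Then $H$ has bounded gains and, for every $z(0)$, $N\geq0$ and $1\leq i\leq n$,
\[
|z_i(t)-f^{(i-1)}(t)|\leq C\beta_i(N,t)\qquad\text{for }t\geq T_c,
\]
where $C$ depends only on $n$ and the $l_i$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

This differentiator is exact from $T_c$ on when there is no noise. By Proposition~\ref{prop:benchmark}, at every $t\geq T_c$ its worst-case error is at most $2C$ times that of any causal estimator. The comparison includes estimators that know $N$ and store the whole measurement record, whereas \eqref{eq:diff} has $n$ states and does not use $N$.

\section{Conclusion}\label{sec:conclusion}

For integrator chains with output injection, a predefined \textit{UBST} is compatible with order-optimal accuracy at all noise levels. Bounded periodic gains achieve this combination at every order, and autonomous injections never do. This is an advantage of bounded time-varying gains that no choice of autonomous nonlinearity can reproduce.

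The results have three limitations. The constants are not optimized, and we make no claim about discretization, for which the sweeps are stiff. Theorem~\ref{th:lower} concerns the structure \eqref{eq:diff} and does not cover autonomous differentiators with additional states or delays. Finally, we prove that the iterated logarithm is attained only for $n=2$. For $n\geq3$, the lower bound holds but its sharpness remains open.

\appendix

\subsection{Preliminaries on homogeneity and polynomial coordinates}

\subsubsection{Homogeneity}
Let $[x]=\max_i|x_i|^{n/(n+1-i)}$. The next lemma is the accuracy estimate of \cite{Levant03}, in the uniform form that we need.

\begin{lemma}\label{lem:levant}
Under Assumption~\ref{as:levant}, there is $\mu>0$ such that for each $B>0$ there is $\tau(B)>0$ with the following property. If $H=G$, $L=1$ and $|x(s)|\leq B$, then $[x(t)]\leq\mu N$ for $t\geq s+\tau(B)$.
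\end{lemma}
\begin{proof}
The inclusion $\dot x\in A_0x+G(x_1)+D[-1,1]$ is upper semicontinuous with compact convex values. It is homogeneous of degree $-1$ for the weights $(n,\ldots,1)$, and globally asymptotically stable. By \cite[Theorem~4.1]{Bernuau}, it has a positive definite $C^1$ function $V$, homogeneous of some degree $k>n$, whose derivative along every admissible velocity is negative at every $x\neq0$. By compactness and upper semicontinuity, there are $c,\varepsilon>0$ such that $\dot V\leq-c$ on $\{V=1\}$ also when $|\nu|\leq\varepsilon$. By homogeneity, $U=V^{1/k}$ satisfies $\dot U\leq-c/k$ whenever $\varepsilon U^n>N$. The claim follows because $U^n$ and $[x]$ are comparable.
\end{proof}

\subsubsection{Polynomial coordinates}
Given $x(t)$, let $p_t$ be the polynomial of degree less than $n$ with $Jp_t(t)=x(t)$. In particular, $x_1(t)=p_t(t)$. Fix any norm on these polynomials. For $t\in[0,\ell]$, $\|p_t\|$ and $|x(t)|$ are uniformly comparable. Since $(Jp)'=A_0Jp$ whenever $\deg p<n$,
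\begin{equation}\label{eq:poly}
\dot x=A_0x+c(t)Jq(t)\quad\Longleftrightarrow\quad\partial_tp_t=c(t)\,q.
\end{equation}

Consider a sweep $\dot x=A_0x+S_q(x_1-\nu,t)$ on a subinterval of $I=[b-1,b]\subset[0,\ell]$, where $q$ has no zero on $I$. Let $|\nu|\leq E$ with $E\geq1$. By \eqref{eq:poly}, the function $W=q\,(p_t/q)'$ is the same for all $t$ during the sweep, and
\begin{equation}\label{eq:scalar}
\dot x_1=-\sinh(x_1-\nu)+\frac{q'(t)}{q(t)}\,x_1+W(t).
\end{equation}
Write $\bar W=\max_I|W|$.

\begin{lemma}\label{lem:sweep}
There is $C_0$, depending only on $q$ and $I$, such that with $Y=\log(1+\bar W)+C_0E$:
\begin{itemize}
\item[(a)] $|x_1(t)|\leq\max\{|x_1(s)|,Y\}$ for $s\leq t$, and $|x_1(t)|\leq Y$ once the sweep has lasted $1/2$.
\item[(b)] If the sweep lasts all of $I$ and $a/K\leq W\leq Ka$ on $I$, with $a,K\geq1$, then $|x_1(b)-\log a|\leq CE$, where $C$ depends only on $q$, $I$ and $K$.
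\end{itemize}
\end{lemma}
\begin{proof}
Let $c=\max_I|q'/q|$, and suppose that $x_1=Y+r$ with $r\geq0$. For large $C_0$, we have $x_1-E\geq x_1/2\geq C_0/2$, and therefore
\begin{align*}
\sinh(x_1-E)&\geq\tfrac14\exp(x_1-E)\\
&\geq\tfrac18\exp(x_1/2)+\tfrac18(1+\bar W)\exp(C_0-1+r)\\
&\geq cx_1+\bar W+2\exp(r).
\end{align*}
Hence $\dot r\leq-2\exp(r)$ while $r\geq0$, so $\exp(-r)$ grows at rate at least $2$. Together with the symmetric bound, this proves (a).

In (b), part (a) gives $|x_1|\leq\log a+C_1E$ on $[b-\frac12,b]$. This proves the upper bound. It also proves the lower bound when $\log a\leq C_2E$, for any fixed $C_2$. Take $C_2\geq C_1$ large and suppose that $\log a>C_2E$. Then $a$ is large and $|x_1|\leq2\log a$ on $[b-\frac12,b]$. On that interval, whenever $x_1\leq Y':=\log(a/(2K))-E$, equation \eqref{eq:scalar} gives
\[
\dot x_1\geq-\frac a{4K}-2c\log a+\frac aK\geq\frac a{2K}>8\log a.
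\]
This cannot hold for the whole half unit of time. So $x_1$ exceeds $Y'$ at some instant, and it cannot fall below $Y'$ afterwards.
\end{proof}

\subsection{Proof of Theorem~\ref{th:periodic} and Corollary~\ref{cor:doubling}}\label{app:main}

\begin{lemma}\label{lem:reset}
There are $M$ and $C$, depending only on $n$, such that the solutions of $\dot x=A_0x+F(x_1-\nu,t)$ with $|\nu|\leq E$, $E\geq1$, satisfy:
\begin{itemize}
\item[(a)] $|x(t)|\leq C(|x(s)|+E)$ for $0\leq s\leq t\leq\ell$;
\item[(b)] $|x(\ell)|\leq CE$ for every $x(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
During a sweep, $p_t-p_s$ is a multiple of $q$ and $\bar W\leq C\|p_s\|$. Lemma~\ref{lem:sweep}(a) then gives $\|p_t\|\leq C(\|p_s\|+E)$. On the other intervals, $F$ has linear growth and Gr\"onwall's inequality applies. This proves (a) for each fixed $M$. To prove (b), we may stop as soon as $\|p_t\|\leq CE$ at some time, because (a) then finishes the argument.

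\emph{Step 1: the first sweep.}
By \eqref{eq:poly}, on $[0,2]$ we have $p_t=\alpha(t)v+\psi$ with a fixed polynomial $\psi$ of degree at most $n-2$. The quantity $\rho=\max_j|\psi(r_j)|$ is a norm of $\psi$. In the first sweep $\bar W\leq C\rho$, so Lemma~\ref{lem:sweep}(a) gives $|\alpha(1)|\leq C(\rho+E)$. If $\rho\leq4E$, we are done. Otherwise $|\alpha(1)|\leq K_1\rho$, where $K_1$ depends only on $n$.

\emph{Step 2: entering a cone.}
The roots of $v$ lie in $(1,2)$. By Rolle's theorem, $v^{(j)}>0$ on $[2,2n]$ for $1\leq j\leq n-1$. Choose $K_2\geq1$, depending only on $n$, so that $a\geq K_2\rho$ implies
\begin{equation}\label{eq:cone}
\tfrac12av^{(j)}\leq(av+\psi)^{(j)}\leq2av^{(j)}\quad\text{on }[2,2n]
\end{equation}
for these $j$. We choose $M$ so that $\alpha(2)\geq K_2\rho$. On $[1,2]$,
\[
\dot\alpha=M\,|\alpha v(t)+\psi(t)-\nu|\geq0.
\]
Suppose that $\alpha(2)<K_2\rho$. Then $|\alpha|\leq(K_1+K_2)\rho$ on $[1,2]$. Take a root $r_j$ of $v$ with $|\psi(r_j)|=\rho$. On an interval around $r_j$, whose length $\varepsilon$ depends only on $n$, we have $|\alpha v|\leq\rho/4$ and $|\psi|\geq3\rho/4$. Since $|\nu|\leq\rho/4$, it follows that $\dot\alpha\geq M\rho/4$ there. With $M=4(K_1+K_2)/\varepsilon$, this gives $\alpha(2)\geq K_2\rho$, a contradiction.

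Put $a=\alpha(2)$ and $\pi=p_2=av+\psi$. Then \eqref{eq:cone} holds and $\|\pi\|\leq Ca$. We may therefore assume that $a\geq K_3E$, where $K_3$ is a large constant depending only on $n$. The constants in Steps 3 and 4 do not grow with $K_3$.

\emph{Step 3: the residuals agree.}
We show by induction that
\begin{equation}\label{eq:residual}
p_{2j}(t_i)=\log a+O(E),\qquad1\leq i<j\leq n.
\end{equation}
There is nothing to prove for $j=1$. Assume \eqref{eq:residual} for some $j<n$. The sweeps along $q_1,\ldots,q_{j-1}$ change $\pi$ by a polynomial of degree at most $j-2$. Division by $q_j$ therefore gives
\[
p_{2j}=q_j\pi_j+R_j,
\]
where $\pi_j(t)$ is the divided difference $\pi[t_1,\ldots,t_{j-1},t]$, and $R_j$ interpolates $p_{2j}$ at $t_1,\ldots,t_{j-1}$ (with $R_1=0$). By \eqref{eq:residual}, $\|R_j\|\leq C(\log a+E)$. In the sweep along $q_j$, we thus have
\[
W=q_j\pi_j'+O(\log a+E).
\]
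The mean value theorem for divided differences gives $\pi_j'(t)=\pi^{(j)}(\vartheta)/j!$ for some $\vartheta\in[2,2n]$. Also $1\leq q_j\leq C$ on $[2j,2j+1]$. By \eqref{eq:cone}, and for large $K_3$, $W$ lies between two fixed positive multiples of $a$. Lemma~\ref{lem:sweep}(b) yields $p_{t_j}(t_j)=\log a+O(E)$. The values at $t_1,\ldots,t_{j-1}$ do not change, since $q_j$ vanishes there, and $p_t$ is constant for $t\in[t_j,2j+2]$. This completes the induction.

The leading coefficient is still $a$, and interpolation reproduces constants. Hence
\begin{equation}\label{eq:curve}
\|p_{2n}-aq_n-\log a\|\leq CE.
\end{equation}

\emph{Step 4: subtracting the residual.}
On $[2n,2n+1]$, we have $p_t=p_{2n}-\kappa(t)$, where $\kappa(2n)=0$ and $\dot\kappa=\log(1+|p_t(t)-\nu|)$. Here $1\leq q_n\leq C$. While $\kappa\leq a/4$, and for large $K_3$, \eqref{eq:curve} gives $a/2\leq p_t(t)-\nu\leq Ca$. Thus $\dot\kappa=\log a+O(1)<a/4$. This therefore holds on the whole interval, and $\kappa(2n+1)=\log a+O(1)$. Consequently, $\|p_{2n+1}-aq_n\|\leq CE$.

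\emph{Step 5: the last sweep.}
The multiple of $q_n$ does not contribute to $W$, so $\bar W\leq CE$. Lemma~\ref{lem:sweep}(a) gives $|p_\ell(\ell)|\leq CE$. Since $p_\ell$ is within $CE$ of a multiple of $q_n$ and $q_n(\ell)\geq1$, we obtain $\|p_\ell\|\leq CE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
The substitutions
\begin{equation}\label{eq:normalize}
t=h\tilde t,\quad x_i=Lh^{n+1-i}\tilde x_i,\quad\nu=Lh^n\tilde\nu,\quad\delta=L\tilde\delta
\end{equation}
reduce \eqref{eq:scale} to the case $L=h=1$, which we now assume.

On $[0,\ell)$, the difference $\bar H-F=\chi\,(G-F)$ is bounded. So \eqref{eq:error} reads $\dot x=A_0x+F(x_1-\nu,t)+d(t)$ with $|d|\leq C$. Let $\dot\eta=A_0\eta+d$, with $\eta=0$ at the initial time. Then $|\eta|\leq C$, and $x-\eta$ solves the system of Lemma~\ref{lem:reset} with noise $\nu-\eta_1$ and $E=C(1+N)$. On $[\ell,P)$, the injection $G$ has linear growth. It follows that solutions do not escape, and
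\begin{align}
|x(t)|&\leq C(|x(s)|+1+N),\quad0\leq s\leq t\leq P,\label{eq:growth}\\
|x(\ell)|&\leq C_*(1+N)\quad\text{for every }x(0).\label{eq:reset}
\end{align}
With $\mu$ and $\tau$ from Lemma~\ref{lem:levant}, set $P=\ell+\tau(2C_*)$ and $N_0=1/(\mu+2)$. Consider a complete cycle on $[0,P]$.

\emph{Case $N\leq N_0$.}
By \eqref{eq:reset} and Lemma~\ref{lem:levant}, $[x(t)]\leq\mu N$ for $t\geq P$, as long as the injection has agreed with $G$ along the solution since time $\ell$. This bound implies $|x_1-\nu|\leq(\mu+1)N<1$, and later cycles agree with $G$ for $|e|\leq1$. By continuity, $[x(t)]\leq\mu N$ for all $t\geq P$.

\emph{Case $N>N_0$.}
By \eqref{eq:growth} and \eqref{eq:reset}, $|x|\leq CN$ at time $P$ and throughout the next cycle.

If $t\geq t_0+2P$, the last cycle completed by time $t$ began after $t_0$. Applying the two cases to that cycle gives
\[
|x_i(t)|\leq C\big(N^{(n+1-i)/n}+N\big).
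\]
By \eqref{eq:normalize}, this is \eqref{eq:after}. The interval $[t_0,t_0+2P]$ meets at most three cycles, so \eqref{eq:growth} and \eqref{eq:after} give \eqref{eq:transient}.

For $N=0$, \eqref{eq:after} gives the \textit{UBST}. Uniform Lyapunov stability holds because $H$ equals Levant's injection near $e=0$ at all times. Finally, a solution with $x(t_0)=0$ extends by zero to earlier times, with $\nu=\delta=0$. Thus \eqref{eq:after} implies \eqref{eq:optimal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
On any bounded range of $e$, all but finitely many cycles equal Levant's injection. Hence the gains are bounded. Cycle $k$ ends at time $(2^{k+1}-1)T_c$. Any $t\geq T_c$ lies in cycle $k+1$ for some $k\geq0$, and then $t\leq4Ph_k$.

Apply the two cases above to cycle $k$. If $N\leq N_0Lh_k^n$, the first case applies, since all later cycles equal Levant's injection for $|e|\leq Lh_k^n$. It bounds $|x_i(t)|$ by a multiple of the first term of $\beta_i$. Otherwise, $|x_i|\leq CNh_k^{1-i}$ at the end of cycle $k$. Then \eqref{eq:growth}, at scale $2h_k$, gives $|x_i(t)|\leq CNh_k^{1-i}\leq CNt^{1-i}$.
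\end{proof}

\subsection{Proof of the Propositions and Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
Let $N>0$. The functions $N(s/T)^{i-1}$ and $N\sin((L/N)^{1/n}s+\vartheta)$ are bounded by $N$ on $[0,T]$, and their $n$-th derivatives are bounded by $L$. For a suitable phase $\vartheta$, one of them, say $\varphi$, satisfies $|\varphi^{(i-1)}(T)|\geq\beta_i(N,T)/2$. Both signals $\pm\varphi$ are consistent with $y=0$ on $[0,T]$, which proves item 1). For item 2), take $T=T_c$, $f=0$, $z(0)=0$, and $\nu=\varphi$ on $[0,T_c]$. The measurement is itself an admissible noise-free signal, so $x_i(T_c)=z_i(T_c)=\varphi^{(i-1)}(T_c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Replacing $x_i(t)$ by $w^{1-i}x_i(t/w)$, we may assume that $w=1$ and $T\geq1$. Call a solution \emph{free} if $\nu=\delta=0$. Free solutions are $C^1$ wherever $x_1\neq0$. The letter $\sigma$ denotes a sign $\pm1$.

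\emph{Step 1: free solutions are responses to noise.}
Let $x$ be free, and let $p(t)$ be the first component of $\exp(A_0t)x(0)$. Then $x(t)-\exp(A_0t)x(0)$ solves \eqref{eq:error} from the origin, with noise $-p$. By (i), for $i\geq2$,
\begin{equation}\label{eq:replay}
|x_i(t)-(\exp(A_0t)x(0))_i|\leq\max\{a,\ \textstyle\max_{[0,t]}|p|\},
\end{equation}
provided that the right-hand side is at most $b$.

Apply this to $x(0)=[\sigma s,0,\ldots,0]^T$ with $0<s\leq b$. It gives $|x_2|\leq\max\{a,s\}$ at all times. By (ii), the solution reaches the origin. At the last earlier instant with $x_1=\sigma s$, we have $\sigma\dot x_1\leq0$. Hence
\begin{equation}\label{eq:outward}
\sigma H_1(\sigma s)\leq\max\{a,s\},\qquad0<s\leq b.
\end{equation}

\emph{Step 2: short-time bounds.}
Let $x$ be free, with $r=|x(0)|\in[8a,b/3]$, and let $0\leq t\leq1/20$. Since $|\exp(A_0t)x(0)-x(0)|\leq r/16$, \eqref{eq:replay} gives
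\[
|x_i(t)-x_i(0)|\leq\tfrac r{16}+\max\{a,|x_1(0)|+\tfrac r{16}\},\quad i\geq2.
\]
In particular, $|x_i(t)|\leq3r$ for $i\geq2$. By \eqref{eq:outward}, $|x_1|$ grows at rate at most $6r$ while $|x_1|\leq3r$. If $|x_1(0)|\leq r/8$, then some component with $i\geq2$ has initial magnitude $r$ and changes by at most $r/4$. Therefore
\begin{align}
|x(t)|&\leq3|x(0)|,\label{eq:up}\\
|x(t)|&\geq|x(0)|/3\quad\text{if }|x_1(0)|\leq|x(0)|/8.\label{eq:down}
\end{align}

\emph{Step 3: open and blocked levels.}
Set
\[
k=\lceil20T\rceil,\quad\Delta=3^k,\quad Q=8\Delta^2,\quad\Lambda=4k^2Q.
\]
Call $s>0$ \emph{$\sigma$-open} if $-\sigma H_1(\sigma e)\leq Qs$ for all $0<e\leq s$. Call an interval \emph{$\sigma$-blocked} if it contains no $\sigma$-open point. The \emph{size} of $[A,B]$ is $\log(B/A)$. We prove the following claim.

\emph{Claim.} For every $[A,B]\subset[a,b]$ of size $\lambda\geq\Lambda$, there is a sign $\sigma$ such that $[A,B]$ contains both a $\sigma$-open point and a $\sigma$-blocked interval of size at least $\lambda/\Lambda$.

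Take a free solution from $x(0)=[0,B/\Delta^2,0,\ldots,0]^T$, and stop it at the first time $t^*$ at which $|x|=8A$. By (ii), $t^*\leq T$. At most $k$ applications of \eqref{eq:up} show that, for $0\leq t'\leq t\leq t^*$,
\begin{equation}\label{eq:range}
8A\leq|x(t)|\leq B/\Delta,\qquad|x(t)|\leq\Delta|x(t')|.
\end{equation}

Partition $[0,t^*]$ as follows. From an instant with $|x_1|\leq|x|/8$, advance by $1/20$. If then $|x_1|>|x|/8$, advance further until $|x_1|=|x|/8$, and call this second interval a \emph{run}. Repeat, truncating at $t^*$. There are at most $k$ intervals of each type. During a run, $x_1$ has constant sign and $|x|/8\leq|x_1|\leq|x|$, so $|x_1|\in[A,B]$.

The total decrease of $\log|x|$ is $\lambda-2k\log3-\log8$. By \eqref{eq:down}, intervals of the first type account for at most $k\log3$. Hence there is a run during which $\log|x_1|$ decreases by at least
\[
\frac{\lambda-3k\log3-\log8}{k}-\log8\geq\frac\lambda k-6\geq\frac\lambda{2k}.
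\]
Let $\sigma$ be the sign of $x_1$ in this run.

To find an open point, let $t''$ be the first time at which $\sigma x_1=|x|/8$, and let $t'$ be the last zero of $x_1$ before $t''$. On $[t',t'']$, we have $0\leq\sigma x_1\leq|x|/8$. By \eqref{eq:down}, the level $s=|x(t'')|/8\in[A,B]$ satisfies $s\geq|x(t')|/(8\Delta)$. For $0<e\leq s$, at the first time after $t'$ at which $\sigma x_1=e$, we have $\sigma\dot x_1\geq0$. With \eqref{eq:range}, this gives
\[
-\sigma H_1(\sigma e)\leq|x_2|\leq\Delta|x(t')|\leq Qs.
\]
Thus $s$ is $\sigma$-open.

To find a blocked interval, split the interval between the final and initial values of $|x_1|$ in the run into $kQ$ pieces of equal size. Each has size at least $2\lambda/\Lambda\geq2$. Suppose that the upper half of a piece, measured by size, contains a $\sigma$-open point $s$. Then $[s/2,s]$ lies in that piece. While the run has $|x_1|\in[s/2,s]$, $|x_1|$ decreases at rate at most $(8+Q)s\leq2Qs$. So crossing the piece takes at least $1/(4Q)$. If this happened for every piece, the run would last at least $k/4>T$. Hence the upper half of some piece is $\sigma$-blocked, which proves the claim.

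\emph{Step 4: there are only two signs.}
Suppose that $\log(b/a)\geq\Lambda^3$. The claim gives an interval of size at least $\Lambda^2$ that is blocked for one sign. Applied to this interval, the claim must return the other sign. We obtain an interval of size at least $\Lambda$ that is blocked for both signs. A third application finds an open point in it, a contradiction. Since $20\leq k\leq21T$, we conclude that
\[
\log(b/a)<(32k^29^k)^3\leq18^{3k}\leq\exp(200T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If the statement fails, there are $0<c<1/200$ and $a\geq16$ such that $\gamma_i(N)\leq N(c\log\log N/T_c)^{i-1}$ for all $N\geq a$ and $2\leq i\leq n$. For large $b$, Proposition~\ref{prop:finite} applies with $T=T_c$ and $w=c\log\log b/T_c$. It gives $\log(b/a)\leq(\log b)^{200c}$, which is false for large $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

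\begin{proof}
We show that \eqref{eq:notch}, with $L=1$, has a finite \textit{UBST} $T_*$ and satisfies
\begin{equation}\label{eq:goal}
\gamma_1(N)\leq CN,\qquad\gamma_2(N)\leq C\big(\sqrt N+N\omega(N)\big).
\end{equation}
The scaling \eqref{eq:normalize} with $h=T_c/T_*$ then proves the theorem.

The notches $Z_j=[s_j-s_j^{-2},s_j+s_j^{-2}]$ have total length less than $1$. At all other positive $e$, $\phi=\Phi$ and $u=0$. Moreover, $\Phi$ is increasing, $\Phi(s_j)\geq s_j$, $\omega\geq1$, and
\[
\int_0^\infty u(e)\,de<1,\qquad\Omega:=\int_0^\infty\frac{de}{\Phi(e)}<\infty.
\]

In Steps 1--3, let $\nu=0$. With $\xi=x_2-\Gamma(x_1)$, the system is
\begin{align*}
\dot x_1&=\xi-\phi(x_1),\\
\dot\xi&=-\omega(x_1)\xi-2\sign(x_1)-u(x_1)+\delta.
\end{align*}
It is symmetric under a change of all signs, and $x_1$ is $C^1$. Solutions do not escape, since $\frac d{dt}(|x_1|+|\xi|)\leq|x_1|+|\xi|+3$.

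We use the following \emph{one-way bound}. Suppose that, on some time interval, $\dot x_1\geq c(x_1)>0$ whenever $x_1$ lies in a Borel set $Z$. Then each level in $Z$ is visited at most once. A change of variables gives, for $g\geq0$,
\[
\int_{\{t:\,x_1(t)\in Z\}}g(x_1)\,dt\leq\int_Z\frac{g(e)}{c(e)}\,de.
\]
The same holds if $\dot x_1\leq-c(x_1)$ on $Z$.

\emph{Step 1: $|\xi|\leq4$ after a bounded time.}
We bound the length of an interval on which $\xi>3$. While $x_1\leq0$, we have $\dot x_1\geq3+|\phi(x_1)|$. So $x_1$ becomes positive within time $\Omega+1$ and remains positive. Count time from then on. Now $\dot\xi\leq-\omega(x_1)\xi-1-u(x_1)$.

Let $R=\xi(1)$. If $R<2\Phi(32)$, the interval ends within $R$ further time units. Otherwise, let $s$ be the largest $s_j$ with $2\Phi(s_j)\leq R$. On $[0,1]$, $\dot x_1\geq\Phi(s)\geq s$ whenever $x_1\leq s$. Thus $x_1\geq s$ by time $1$, and this persists because $\phi(s)=0$. We have
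\[
R<2\Phi(2s)\leq Cs(\log s)^3=Cs\exp(3\omega(s)),
\]
and $\dot\xi\leq-\omega(s)\xi$ for $t\geq1$. Hence $\xi\leq s/4$ for $t\geq4+\log(4C)$. From then on, one of three cases holds at each instant:
\begin{itemize}
\item If $\phi(x_1)\leq2$, then $x_1$ is in a notch and $\dot x_1\geq1$. By the one-way bound, this takes total time at most $1$.
\item If $\theta(x_1)\geq1/2$, then $\dot x_1\leq-\Phi(x_1)/4$. By the one-way bound, this takes total time at most $4\Omega$.
\item Otherwise, $u(x_1)=x_1\geq s$, so $\dot\xi\leq-s$. This takes total time at most $1/4$.
\end{itemize}
By symmetry, $|\xi|\leq3$ is thus reached in bounded time. On any later interval with $\xi>3$, we have $\dot\xi\leq|u(x_1)|$ when $x_1<0$, and $\dot\xi\leq0$ otherwise. Since $\dot x_1\geq3$ when $x_1<0$, the one-way bound shows that $\xi$ increases by less than $1$. Hence $|\xi|\leq4$ from then on.

\emph{Step 2: $|x_1|\leq1$ after a further bounded time.}
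While $x_1>1$, we have $\dot\xi\leq-\omega(x_1)\xi-1$. So $\xi\leq0$ after at most $4$ time units, and then $\dot x_1\leq-\phi(x_1)\leq0$. The time subsequently spent outside the notches is at most $\Omega$. In $Z_j$, we have $\omega\leq s_j/2$, so $\dot\xi\leq-1/2$ whenever $-1/s_j\leq\xi\leq0$. After time $2/s_j$ in $Z_j$, it follows that $\dot x_1\leq\xi\leq-1/s_j$, and $Z_j$ is crossed within a further $2/s_j$. These times are summable. Finally, the strip $|x_1|\leq1$ is never left, since $\phi(1)=8>4$.

\emph{Step 3: convergence.}
In this strip, $\phi(x_1)=8\sgn{x_1}^{1/2}$, $u=0$, and $\omega=\omega_0:=\log\log16\in(1,2)$. Let
\[
V=\max\{|\xi|,|\xi-\phi(x_1)|\}\leq12.
\]
For $x_1>0$, $V=\max\{\xi,\phi-\xi\}$. If $\xi\geq\phi/2$, then $\dot\xi\leq-1$. If $\xi\leq\phi/2$, then, since $\phi\phi'=32$,
\[
\tfrac d{dt}(\phi-\xi)\leq-\tfrac12\phi\phi'+4\omega_0+3\leq-5.
\]
The case $x_1<0$ is symmetric, and zeros of $x_1$ with $\xi\neq0$ are isolated. Thus $V$ decreases at rate at least $1$ while it is positive. This proves Lyapunov stability and the existence of $T_*$.

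\emph{Step 4: small noise.}
Let $0<N\leq1/8$, $x(0)=0$, $e=x_1-\nu$ and $\xi=x_2-\omega_0x_1$. While $|e|\leq16$,
\begin{align*}
\dot x_1&=\xi+\omega_0\nu-8\sgn{e}^{1/2},\\
\dot\xi&=-\omega_0\xi-\omega_0^2\nu-2\sign(e)+\delta.
\end{align*}
As long as $|\xi|\leq64\sqrt N$, we have $|x_1|\leq70N$, because $8\sqrt{69}>66$. In particular, $|e|<16$.

Suppose that $|\xi|$ reaches $64\sqrt N$ for the first time, say with $\xi>0$. Consider the preceding interval that starts at the last instant with $\xi=32\sqrt N$. On it, $\dot\xi\leq4$, and $\dot\xi<0$ whenever $x_1>N$. Also $\dot x_1\geq16\sqrt N$ whenever $x_1\leq2N$. The time spent in $x_1\leq N$ is therefore less than $5\sqrt N$. So $\xi$ increases by less than $20\sqrt N$, a contradiction. This proves \eqref{eq:goal} for $N\leq1/8$.

\emph{Step 5: large noise.}
Let $N$ be large and $x(0)=0$. Take $s=s_j\in[8N,16N)$, $w=\omega(2s)$ and $\zeta=x_2-wx_1$. While $|x_1|\leq3s/2$, we have $|e|\leq2s$ and
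\begin{align*}
\dot\zeta+w\zeta={}&-w^2x_1+w\Gamma(e)+(w-\omega(e))\phi(e)\\
&-2\sign(e)-u(e)+\delta.
\end{align*}
For $16\leq e\leq2s$, we have $0\leq w-\omega(e)\leq\log(2s/e)/\log e$. Hence, for $0<e\leq2s$,
\[
(w-\omega(e))\Phi(e)\leq8w\sqrt{2s}+w^2e\log(2s/e)\leq Csw^2.
\]
The other terms are also $O(sw^2)$. Thus $|\zeta|\leq Csw$ and $|x_2|\leq Csw$.

If $11s/8\leq x_1\leq3s/2$, then $e\in[5s/4,13s/8]$, which contains no notch. In that range,
\[
\dot x_1\leq Csw-\Phi(s)\leq Csw-\tfrac12s\log s<0
\]
for all $N$ larger than an absolute constant $N_1$. By symmetry, $|x_1|$ never reaches $3s/2$. This proves \eqref{eq:goal} for $N>N_1$. For $1/8<N\leq N_1$, it follows because each $\gamma_i$ is nondecreasing.
\end{proof}

\end{document}
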